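\documentclass[11pt]{amsart}
\usepackage{amsmath, amsfonts, amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\var}{\mathrm{Var}}

\begin{document}

\title{A moment recursion for exchangeable pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove Chatterjee's concentration theorem for exchangeable pairs, with its original constants, using only integer moments. A one-line recursion replaces the differential inequality for the moment generating function, and the hypothesis of exponential integrability is no longer needed.
\end{abstract}

\maketitle

\section{Introduction and results}\label{intro}
Exchangeable pairs were developed by Stein \cite{stein86} as a tool for distributional approximation. Chatterjee \cite{thesis, chatterjee07} showed that they also give concentration. His main theorem \cite[Theorem 1.5]{chatterjee07} has three parts: a variance formula, a pair of tail bounds, and a moment inequality. Most of the work goes into the tail bounds, which have their own argument based on the moment generating function. We show that this argument can be omitted. The estimate for powers that gives the moment inequality also gives both tail bounds, with no loss, when it is applied to a suitably shifted variable.

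We begin with two short examples. We then state the theorem, explain the idea in its simplest case, and review earlier work. All proofs are in Section \ref{proofs}, where the proof of the theorem can be read on its own.

\subsection{Random permutations}
Take numbers $a_{ij}\in[0,1]$, $1\le i,j\le n$, and a uniform random permutation $\pi$ of $\{1,\ldots,n\}$. Put $S=\sum_i a_{i\pi(i)}$ and $\mu=\ee(S)$.
\begin{prop}\label{perm}
For each integer $k\ge1$,
\[
\ee\bigl((S+\mu)^k\bigr)\le 2\mu(2\mu+1)\cdots(2\mu+k-1).
\]
\end{prop}
\noindent Observe that the mean has been added to $S$, not subtracted. It is for this shift that each moment is controlled by the preceding one alone. Markov's inequality with $k=\lceil t\rceil$ turns the proposition into the bound $\pp\{S\ge\mu+t\}\le\exp(-t^2/(4\mu+2t))$ of \cite{chatterjee07}; the computation is \eqref{product} below.

\subsection{The geometric distribution}
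The second example lies outside the hypotheses of the original theorem.
\begin{prop}\label{geom}
If $X$ is geometric on $\{0,1,2,\ldots\}$ with mean $\mu>0$, then for $t\ge0$,
\[
\pp\{X\ge\mu+t\}\le\exp\biggl(-\frac{t^2}{2\mu(\mu+1)+(2\mu+1)t}\biggr).
\]
\end{prop}
\noindent This tail is known exactly, so the interest is only in the derivation. It uses an exchangeable pair although $\ee(e^{\theta X})=\infty$ for large $\theta$.

\subsection{The abstract result}
Here is Chatterjee's theorem in the form that we prove.
\begin{thm}\label{conc}
Let $(X,X')$ be an exchangeable pair with values in a separable metric space. Let $f$ and $F$ be real measurable functions such that $f(X)$ and $F(X,X')$ are square integrable and, almost surely,
\[
F(X,X')=-F(X',X),\qquad \ee(F(X,X')\mid X)=f(X).
\]
Define
\[
\Delta(X):=\frac12\,\ee\bigl(|(f(X)-f(X'))F(X,X')|\bigm| X\bigr).
\]
Then $f(X)$ has mean zero and the following properties.
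\begin{enumerate}
\item[$(i)$] $\var(f(X))=\frac12\ee\bigl((f(X)-f(X'))F(X,X')\bigr)$.
\item[$(ii)$] Suppose that $\Delta(X)\le Bf(X)+C$ a.s., where $B,C\ge0$ are constants. For all $t\ge0$,
\[
\pp\{f(X)\ge t\}\le e^{-t^2/(2C+2Bt)},\qquad
\pp\{f(X)\le -t\}\le e^{-t^2/(2C)}.
\]
Moreover, for all integers $n\ge1$,
\begin{equation}\label{gamma}
\ee\bigl((Bf(X)+C)^n\bigr)\le\prod_{j=0}^{n-1}(C+jB^2).
\end{equation}
\item[$(iii)$] $\ee(f(X)^{2k})\le(2k-1)^k\,\ee(\Delta(X)^k)$ for all integers $k\ge1$.
\end{enumerate}
\end{thm}
\noindent A tail bound is read as $1$ if $t=0$, and as $0$ if $t>0$ and its denominator vanishes. In \cite{chatterjee07}, part $(ii)$ does not include \eqref{gamma}, and it carries the further hypothesis
\begin{equation}\label{extra}
\ee\bigl(e^{\theta f(X)}|F(X,X')|\bigr)<\infty\quad\text{for all }\theta\in\rr.
\end{equation}

\subsection{Simplest case}
Suppose that $B,C>0$ and that $W=f(X)$ is bounded. The idea is to take moments of the majorant $Y=C+BW$ itself. It is nonnegative, because $Y\ge\Delta:=\Delta(X)$. The estimate behind part $(iii)$ gives $\ee(WY^n)\le nB\,\ee(\Delta Y^{n-1})$, and therefore
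\[
\ee(Y^{n+1})=C\,\ee(Y^n)+B\,\ee(WY^n)\le(C+nB^2)\,\ee(Y^n).
\]
With equality, this would be the recursion for the moments of a gamma distribution. Iterating it and applying Markov's inequality, we get
\[
\pp\{W\ge t\}\le\prod_{0\le j<t/B}\frac{C+jB^2}{C+Bt}.
\]
The inequality $1-x\le e^{-x}$ then gives the upper tail bound. For the lower tail we run the same recursion with $(C-\beta W)_+$ and let $\beta$ tend to zero.

\subsection{Earlier proofs}
The proofs of $(ii)$ known to us all follow \cite{thesis, chatterjee07}. They include the lecture notes \cite{mit}, the version for linear $F$ in Ross's survey \cite[Theorem 7.2]{ross11}, and the matrix version of Mackey, Jordan, Chen, Farrell and Tropp \cite[Theorem 4.1]{mackey14}. One differentiates $m(\theta)=\ee(e^{\theta W})$ under the expectation, which calls for a hypothesis such as \eqref{extra}. One bounds $m'$ by means of a mean value inequality for the exponential function. One then integrates the resulting differential inequality, for $0\le\theta<1/B$ and for $\theta\le0$, and chooses $\theta$ in the Chernoff bound. Part $(iii)$ requires a second mean value inequality, for powers.

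Our proof keeps only the inequality for powers, which is algebraic. It has no generating function and takes no derivatives. The identity \eqref{basis}, the estimate \eqref{key} in the case $Y=W$ with $n$ odd, and the deduction of $(i)$ and $(iii)$ are Chatterjee's, and we reprove them. Our contribution is the deduction of $(ii)$ from the same estimate. We also truncate twice. In $(iii)$ this justifies cancelling a moment not yet known to be finite, a point left implicit in \cite{chatterjee07}. In $(ii)$ it serves only to dispense with \eqref{extra}.

\subsection{Tail bounds from moments}
The general plan has several precedents. Philips and Nelson \cite{philips95} showed that, for positive tails, the best moment bound is at least as good as the best Chernoff bound. Boucheron, Bousquet, Lugosi and Massart \cite{bblm05} replaced a differential inequality by an induction on moments for functions of independent variables, including self-bounding ones, and recovered exponential inequalities up to constants.

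For exchangeable pairs, the closest work is that of Chatterjee and Dey \cite[Theorem 2]{dey10}. They use a moment recursion when $\Delta\le\psi(W)$ for a suitable even function $\psi$. They assume that all moments are finite, and obtain a two-sided tail bound with an unspecified prefactor. Barbour, Ross and Wen \cite{brw18} bound central moments for general Stein couplings, and their tail bounds lose a factor in the exponent or in front of it. Finally, Arratia and Baxendale \cite{ab15} simplified the concentration theory of bounded size bias couplings by an iteration that, like ours, ends in a finite product. Their recursion is for tail probabilities and relies on the boundedness of the coupling.

\section{Proofs}\label{proofs}
We first deduce the two examples from Theorem \ref{conc}.
\vskip.1in
\noindent{\bf Proof of Proposition \ref{perm}.} We use the pair from \cite{chatterjee07}. Let $\pi'=\pi\circ(I,J)$ with $I,J$ independent uniform indices, and let $F(\pi,\pi')=\frac n2(S(\pi)-S(\pi'))$. The numbers $u_{ij}=a_{i\pi(i)}+a_{j\pi(j)}$ and $v_{ij}=a_{i\pi(j)}+a_{j\pi(i)}$ lie in $[0,2]$, and their sums over $i,j$ are $2nS$ and $2n\mu$. Hence $f(\pi)=\frac1{2n}\sum_{i,j}(u_{ij}-v_{ij})=S-\mu$ and
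\[
\Delta(\pi)=\frac1{4n}\sum_{i,j}(u_{ij}-v_{ij})^2\le\frac1{2n}\sum_{i,j}(u_{ij}+v_{ij})=S+\mu.
\]
Now use \eqref{gamma} with $B=1$ and $C=2\mu$. \hfill$\Box$
\vskip.2in
\noindent{\bf Proof of Proposition \ref{geom}.} Given $X$, let $X'=X+1$ with probability $\mu/(2\mu+1)$, and let $X'=(X-1)_+$ otherwise. The pair is exchangeable because $\mu\,\pp\{X=k\}=(\mu+1)\,\pp\{X=k+1\}$. With $F(x,y)=(2\mu+1)(x-y)\max(x,y)$ we find
\begin{align*}
f(X)&=(\mu+1)X-\mu(X+1)=X-\mu,\\
\Delta(X)&=\tfrac12\bigl((\mu+1)X+\mu(X+1)\bigr)=(\mu+\tfrac12)f(X)+\mu(\mu+1),
\end{align*}
so part $(ii)$ applies. Since $\ee(|F(X,X')|\mid X)\ge\mu$, condition \eqref{extra} fails whenever $e^\theta\ge1+1/\mu$. \hfill$\Box$
\vskip.2in
\noindent{\bf Proof of Theorem \ref{conc}.} Write $W=f(X)$, $W'=f(X')$, $F=F(X,X')$ and $\Delta=\Delta(X)$. If $h(X)$ is square integrable, then conditioning on $X$ and swapping $X$ with $X'$ give $\ee(Wh(X))=\ee(Fh(X))=-\ee(Fh(X'))$. Thus
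\begin{equation}\label{basis}
\ee(Wh(X))=\tfrac12\,\ee\bigl(F\,(h(X)-h(X'))\bigr).
\end{equation}
The choices $h=1$ and $h=f$ give $\ee(W)=0$ and part $(i)$.

For real $x,y$ and an integer $n\ge1$ we have, with $0^0=1$,
\[
|x^n-y^n|\le|x-y|\sum_{i+j=n-1}|x|^i|y|^j\le\frac n2\,|x-y|\,\bigl(|x|^{n-1}+|y|^{n-1}\bigr),
\]
where the second step follows by summing $(|x|^i-|y|^i)(|x|^j-|y|^j)\ge0$. Let $Y=\varphi(W)$ and $Y'=\varphi(W')$, where $\varphi$ is bounded and $L$-Lipschitz. By \eqref{basis} and exchangeability,
\begin{equation}\label{key}
\begin{split}
\ee(WY^n)&\le\frac{nL}4\,\ee\bigl(|(W-W')F|\,(|Y|^{n-1}+|Y'|^{n-1})\bigr)\\
&=nL\,\ee(\Delta|Y|^{n-1}).
\end{split}
\end{equation}
The remaining two parts come from two choices of $Y$.
\vskip.1in
\noindent{\it Part $(iii)$.} We may assume that $\ee(\Delta^k)<\infty$. Let $Y=\max(-N,\min(W,N))$ with $N>0$. By \eqref{key} and H\"older's inequality,
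\[
\ee(Y^{2k})\le\ee(WY^{2k-1})\le(2k-1)\,\bigl(\ee(\Delta^k)\bigr)^{1/k}\bigl(\ee(Y^{2k})\bigr)^{1-1/k}.
\]
As $Y$ is bounded, it follows that $\ee(Y^{2k})\le(2k-1)^k\,\ee(\Delta^k)$. Let $N\to\infty$.
\vskip.1in
\noindent{\it Part $(ii)$.} We may assume that $t>0$. We may also assume that $C>0$, since the case $C=0$ follows by letting $C\downarrow0$. To treat both tails together, we allow $B$ to have either sign in the hypothesis $\Delta\le BW+C$. Fix $\beta>0$ with $\beta\ge B$, and put
\[
Y=(C+\beta W)_+.
\]
Then \eqref{key} holds with $L=\beta$, by monotone convergence: it applies to $\min(Y,N)$, and the integrable variables $W\min(Y,N)^n$ increase with $N$ for $N\ge C$. Since $W$ and $Y-C$ have the same sign,
\[
\Delta Y^{n-1}\le\bigl(Y-(\beta-B)W\bigr)Y^{n-1}\le Y^n-(\beta-B)C^{n-1}W,
\]
and so $\ee(\Delta Y^{n-1})\le\ee(Y^n)$. Therefore \eqref{key} gives, for all $n\ge1$,
\begin{equation}\label{rec}
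\ee(Y^{n+1})=C\,\ee(Y^n)+\beta\,\ee(WY^n)\le(C+n\beta^2)\,\ee(Y^n).
\end{equation}
Take $n=\lceil t/\beta\rceil$. Then $\sum_{j=0}^{n-1}\beta(t-j\beta)\ge t^2/2$, because the rectangles $[j\beta,(j+1)\beta]\times[0,t-j\beta]$ cover the triangle $\{x,y\ge0,\ x+y\le t\}$. Markov's inequality, \eqref{rec} and the inequality $1-x\le e^{-x}$ now yield
\begin{equation}\label{product}
\begin{split}
\pp\{W\ge t\}&\le\frac{\ee(Y^n)}{(C+\beta t)^n}
\le\frac{\ee(Y)}C\prod_{j=0}^{n-1}\biggl(1-\frac{\beta(t-j\beta)}{C+\beta t}\biggr)\\
&\le\frac{\ee(Y)}C\exp\biggl(-\frac{t^2}{2C+2\beta t}\biggr).
\end{split}
\end{equation}

If $B>0$, take $\beta=B$. Since $C+BW\ge\Delta\ge0$, we have $Y=C+BW$ and $\ee(Y)=C$. So \eqref{product} is the upper tail bound, and \eqref{rec} gives \eqref{gamma}. (For $B=0$, \eqref{gamma} is trivial.)

If $B\le0$, let $\beta\downarrow0$. Since $\ee(Y)\le C+\beta\,\ee|W|$, we get $\pp\{W\ge t\}\le e^{-t^2/(2C)}$. This is the upper tail bound for $B=0$. It also gives the lower tail bound for every $B\ge0$, because replacing $(f,F)$ by $(-f,-F)$ preserves $\Delta$ and changes the sign of $B$. \hfill$\Box$

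\end{document}
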